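# Motif Weights of Simple Cycle Reservoirs up to the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear reservoir defines a kernel on time series, whose eigenvectors are called motifs. Tiňo reduced the motif weights of a simple cycle reservoir to the eigenvalues of an $N\times N$ matrix, left undetermined for aperiodic input weights, and observed numerically that kernel richness collapses near the edge of stability. For i.i.d. centred input weights with more than two moments, random signs included, we prove that: **(1)** one closed formula gives the leading $o(N)$ motif weights, with relative error vanishing uniformly over all spectral radii $0<\nu\le1$, and the range $o(N)$ is best possible; **(2)** the number of significant motifs has a sharp phase transition at $1-\nu^2=\alpha_c\log N/N$, with explicit $\alpha_c$, where it falls from order $N/\log N$ to a fractional power of $N$; **(3)** the mean memory depth of the leading motifs obeys an explicit law. A quadratic residue sign pattern avoids the collapse.

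## 1 Introduction

An echo state network [6] passes its input through a fixed dynamical system and trains only a readout from the state. A particularly economical version is the simple cycle reservoir [11]. Its $N$ units form a ring with a single weight $\nu$, and its input weights differ only in sign. Such reservoirs are universal approximators [7], but universality says little about the features computed by a given reservoir.

Tiňo [13] approached this question through the kernel induced by the state space. Its eigenvectors (motifs) are the patterns matched against the input, and the square roots $\omega_j$ of its eigenvalues (motif weights) measure their importance. His principal theorem on cycle reservoirs [13, Section 7] expresses the motifs and weights at horizon $\tau=\ell N$ through those at horizon $N$. In particular,
$$\omega_j^2=\tilde\omega_j^2\,\frac{1-\nu^{2\tau}}{1-\nu^{2N}}.$$
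The core weights $\tilde\omega_j$ are evaluated there only for special periodic input couplings. The reported phase transition for aperiodic couplings rests on experiments.

Later work studied the rank of the representation [14], and the expected kernel of Gaussian reservoirs [2]. For the cycle, the two ends of the range of $\nu$ are understood. Malacarne, Ceni and Gallicchio [8] compute large-$N$ kernels at fixed $\nu<1$. Fong, Li and Tiňo [4] show that at $\nu=1$ the motifs are Fourier vectors and the squared weights form the periodogram of the input coupling, whose maximum is known from Davis and Mikosch [3]. Neither end describes the transition. In random matrix theory, Sen and Virág [12] and Onatski [9] find the norms of related, unweighted Toeplitz and rectangular circulant matrices.

Here we evaluate the weights throughout the range of $\nu$. For a random unit input coupling, Theorem 6.1 gives
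$$\boxed{\ \omega_j^2=(1+o(1))\;\nu^{2(j-1)}\Big(1-\nu^2+\frac{\log(N/j)}{N}\Big)\sum_{t=0}^{\tau-1}\nu^{2t}\ }\tag{1}$$
in probability, simultaneously for all $\nu\in(0,1]$, all $\tau=\ell N$ and all $j$ up to any prescribed $o(N)$. The error is relative, so exponentially small weights are covered as well.

Comparing Fourier coefficients with Gaussian ones, and splitting the frequencies into blocks, are ideas taken from [3, 12]. The closed form comes from an inequality for analytic functions (Lemma 4.2). That inequality was suggested by Szegő's limit theorem and by the trace formulas for the Benjamin–Ono Lax operator [5], although its proof uses neither.

Section 2 fixes the setting and Section 3 collects deterministic facts. Sections 4 and 5 contain the probabilistic estimates, from which (1) is proved in Section 6. Section 7 derives the phase transition and the memory depth. Examples and conclusions follow in Sections 8 and 9.

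## 2 Preliminary concepts and intuitions

Consider the system $\mathbf x(t)=W\mathbf x(t-1)+w\,u(t)$ in $\mathbb R^N$. At past horizon $\tau$, its temporal kernel has the metric tensor
$$Q=\Phi^\top\Phi,\qquad \Phi=[\,w,\ Ww,\ \dots,\ W^{\tau-1}w\,].$$
The motif weights $\omega_1\ge\omega_2\ge\cdots$ are the singular values of $\Phi$. The motifs $m_j$ are the corresponding unit eigenvectors of $Q$, with coordinates indexed by the lag $t\ge0$.

A cycle reservoir has $W=\nu P$, where $P$ is the cyclic shift. We call $w$ a *random input coupling* if $w=\varepsilon/\|\varepsilon\|$, where the $\varepsilon_i$ are i.i.d. from a fixed law with mean $0$, variance $1$ and $\mathbb E|\varepsilon_1|^p<\infty$ for some $p>2$. This covers the sign, uniform and Gaussian laws used in [13].

For $0<\nu<1$ put
$$q=\nu^2,\qquad h=N(1-q),\qquad x_n=\log\frac Nn,\qquad G=\sum_{t\ge0}q^tP^tww^\top P^{-t}.$$
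Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $G$. Since $P^N$ is the identity, for $\tau=\ell N$ we have $\Phi\Phi^\top=(1-q^\tau)G$. Hence
$$\omega_j^2=(1-q^\tau)\lambda_j,\tag{2}$$
which recovers the weight formula of [13].

Let $\varphi_k$, $k\in\mathbb Z_N$, be the orthonormal Fourier basis, with $P\varphi_k=e^{i\theta_k}\varphi_k$, $\theta_k=2\pi k/N$ and $\varphi_{-k}=\overline{\varphi_k}$. Write $w=N^{-1/2}\sum_kz_k\varphi_k$ and $\xi_k=|z_k|^2$. In this basis the matrix $H=hG$ has entries
$$H_{kl}=\frac{(1-q)\,z_k\overline{z_l}}{1-qe^{i(\theta_k-\theta_l)}}.\tag{3}$$

The intuition behind (1) is as follows. The matrix $H$ mainly couples frequencies at distance $O(h)$. For large $h$, a band of that width typically has norm about $h$. We will see that raising its norm to $h+x$ has probability about $e^{-x}$. The $j$-th best band should therefore have norm about $h+x_j$.

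Below, "w.h.p." means with probability tending to $1$ as $N\to\infty$. Constants $C$ may depend on the law of $\varepsilon_1$ and on parameters declared fixed, but not on $N,h,x$ or $n$.

## 3 Constraints valid for every input coupling

The first lemma is an instance of the standard displacement rank argument [1].

**Lemma 3.1.** *Every reservoir with $\|W\|\le\nu$ satisfies $\omega_{j+1}\le\nu\,\omega_j$. This includes $\tau=\infty$ when $\nu<1$.*

*Proof.* Let $B$ be the backward shift, $(Bf)_t=f_{t+1}$, with $f_\tau=0$ if $\tau$ is finite. The matrices $\Phi$ and $W\Phi B$ differ only in their first column. Their singular values therefore satisfy $\sigma_{j+1}(\Phi)\le\sigma_j(W\Phi B)\le\nu\sigma_j(\Phi)$. ∎

For the cycle, define
$$a_j=q^{1-j}\lambda_j,\qquad \bar a_n=(a_1\cdots a_n)^{1/n},\qquad S_n=h(\lambda_1+\dots+\lambda_n).$$
By Lemma 3.1, both $a_n$ and $\bar a_n$ are nonincreasing in $n$. Let $T_n$ be the Gram matrix of $w,Pw,\dots,P^{n-1}w$.

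**Lemma 3.2.**

*(a) The mean $\bar a_n$ is nonincreasing in $h$, and $\bar a_n^{\,n}\ge\det T_n$. If $\operatorname{rank}G\ge n$, then $\log\bar a_n$ is convex in $\log q$.*

*(b) The sum $S_n$ is nondecreasing in $h$.*

*Proof.* (a) The product $\lambda_1\cdots\lambda_n$ is the maximum of $\det(V^\top GV)$ over $N\times n$ matrices $V$ with orthonormal columns. By the Cauchy–Binet formula,
$$\bar a_n^{\,n}=\max_V\sum_{0\le t_1<\dots<t_n}q^{\,t_1+\dots+t_n-n(n-1)/2}\det\big(V^\top[P^{t_1}w,\dots,P^{t_n}w]\big)^2 .$$
Each sum is a power series in $q$ with nonnegative coefficients. It is thus nondecreasing in $q$ and log-convex in $\log q$, and so is the maximum. If the range of $V$ contains $w,\dots,P^{n-1}w$, the constant term equals $\det T_n$.

(b) For $q'<q$, the series
$$\sum_{s\ge0}p_s\zeta^s=\frac{(1-q)(1-q'\zeta)}{(1-q')(1-q\zeta)}$$
has nonnegative coefficients with sum $1$. By (3), $H(q)=\sum_sp_sP^sH(q')P^{-s}$. The sum of the $n$ largest eigenvalues is convex and unitarily invariant, which gives the claim. ∎

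## 4 Frequency bands

A *band* $I$ is a set of consecutive residues modulo $N$, and $H_I$ is the corresponding principal submatrix of (3). The band is *regular* if $I\cap(-I)=\emptyset$. At most $4M$ of the $N$ bands of length $M$ are irregular. Indeed, the first element $k$ of an irregular band solves $2k+s\equiv0$ for some $0\le s\le2M-2$.

### 4.1 Reduction to bands

**Lemma 4.1.**

*(a) For pairwise disjoint bands $I_1,\dots,I_n$, we have $S_n\ge\sum_i\|H_{I_i}\|$.*

*(b) Fix an integer $L\ge16$. For large $N$ and integers $1\le h\le\log^2N$, the quantity $(1-3/\sqrt L)S_n$ is at most the sum of the $n$ largest norms $\|H_I\|$ among the bands of length $Lh$.*

*Proof.* (a) The top eigenvectors of the $H_{I_i}$, extended by zero, are orthonormal. Apply Ky Fan's maximum principle.

(b) Let $M=Lh$. The Fejér weights $F(s)=(MN)^{-1}\big|\sum_{k=0}^{M-1}e^{is\theta_k}\big|^2$ form a probability distribution on $\mathbb Z_N$. The sum $M\sum_sF(s)e^{is(\theta_k-\theta_l)}$ counts the bands of length $M$ containing both $k$ and $l$. Hence, with $D_I$ the projection onto the frequencies in $I$,
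$$\tilde H:=\sum_sF(s)P^sHP^{-s}=\frac1M\sum_ID_IHD_I .$$

Take $m=\lceil N/(h\sqrt L)\rceil$. For $0<|s|\le N/2$ we have $F(s)\le N/(4Ms^2)$, so $F$ gives mass at most $1/(2\sqrt L)$ to $\{|s|>m\}$. Also $q^{2m}\ge1-2/\sqrt L-2h/N$. The series for $G$ shows that $P^{-j}HP^j\succeq q^jH$ for $j\ge0$. Therefore
$$P^{-m}\tilde HP^m\succeq\sum_{|s|\le m}F(s)q^{m-s}H\succeq(1-3/\sqrt L)H .$$

For an orthogonal projection $\Pi$ of rank $n$, we have $\operatorname{tr}(\Pi\tilde H)\le\sum_I\pi_I\|H_I\|$, where $\pi_I=\operatorname{tr}(\Pi D_I)/M$. These weights lie in $[0,1]$ and sum to $n$. Maximizing over $\Pi$ proves (b). ∎

### 4.2 A logarithmic inequality

Identify a unit vector $f\in\ell^2(\mathbb N_0;\mathbb C)$ with the function $f(\zeta)=\sum_tf_t\zeta^t$, and set
$$y_f(\theta)=(1-q)\,|f(\nu e^{i\theta})|^2 .$$
Cauchy–Schwarz and $\sum_t t^2q^t\le2(1-q)^{-3}$ give
$$0\le y_f\le1,\qquad |y_f'|\le\frac3{1-q}.\tag{4}$$
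By (3), $H_I=AA^*$, where $(Af)_k=\sqrt{1-q}\,z_kf(\nu e^{i\theta_k})$ for $k\in I$. Thus
$$\|H_I\|=\sup_{\|f\|=1}\sum_{k\in I}y_f(\theta_k)\,\xi_k.\tag{5}$$
In particular, $\|H_I\|^{1/2}$ is a $1$-Lipschitz seminorm of $(z_k)_{k\in I}$.

**Lemma 4.2.** *For every unit vector $f$,*
$$\frac1{2\pi}\int_0^{2\pi}\log\big(1-y_f(\theta)\big)\,d\theta\ \ge\ \log q .$$

*Proof.* With $B$ the backward shift, define the vector-valued analytic function
$$\Gamma(\zeta)=qf-(1-q)\,\zeta B(1-\zeta B)^{-1}f,\qquad|\zeta|<1 .$$
Fix $\zeta=\nu e^{i\theta}$ and let $v=(1-\zeta B)^{-1}f$. Then $v_0=f(\zeta)$, $f=v-\zeta Bv$ and $\Gamma(\zeta)=qv-\zeta Bv$. On expanding the squares, the cross terms cancel:
$$q\|f\|^2-\|\Gamma(\zeta)\|^2=q(1-q)\big(\|v\|^2-\|Bv\|^2\big)=q\,y_f(\theta).$$
The scalar analytic function $f^*\Gamma(\zeta)$ thus has squared modulus at most $q(1-y_f)$ on $|\zeta|=\nu$. It equals $q$ at $\zeta=0$. Jensen's formula gives
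$$2\log q\le\log q+\frac1{2\pi}\int_0^{2\pi}\log(1-y_f)\,d\theta .\qquad∎$$

### 4.3 Band norms under Gaussian input coupling

Write $\Pr_g$ and $\mathbb E_g$ for probability and expectation when $\sqrt N\,w$ is a standard Gaussian vector. The $z_k$ from different pairs $\{k,-k\}$ are then independent. On a regular band, the $\xi_k$ are independent exponential variables of mean $1$.

**Lemma 4.3.** *Fix $\delta\in(0,1)$ and an integer $L\ge1$. For large $N$, integers $1\le h\le\log^2N$, all $x\ge0$ and all bands of length $Lh$,*
$$\Pr\nolimits_g\big(\|H_I\|\ge(1+\delta)(h+x)\big)\le\begin{cases}Ce^{-x-\delta(h+x)/4},&I\text{ regular},\\ Ce^{-x/2},&\text{otherwise.}\end{cases}$$

*Proof.* Put $\beta=(1+\delta/2)/(1+\delta)$. Fix $\eta\in(0,1-\beta)$ with $L\eta/(1-\beta-\eta)\le\delta/4$.

The intervals $[\theta_k,\theta_{k+1}]$, $k\in I$, form an arc of length $2\pi L(1-q)$. When this arc is rescaled to $[0,1]$, the functions $y_f$ become bounded $6\pi L$-Lipschitz functions, by (4). Hence at most $C$ of them form an $\eta$-net of the whole family in the uniform norm. By (5), $\|H_I\|$ is bounded by the largest of at most $C$ variables of the form
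$$X=\sum_{k\in I}c_k\xi_k,\qquad c_k=y_f(\theta_k)+\eta .$$
We remove $\eta$, compare the sum with an integral using (4), and apply Lemma 4.2:
$$\begin{aligned}\Lambda:=-\sum_{k\in I}\log(1-\beta c_k)&\le\frac{\delta h}4+\frac{6\pi L}{1-\beta}-\frac N{2\pi}\int_0^{2\pi}\log(1-\beta y_f)\,d\theta\\&\le\frac{\delta h}4+C-N\log q\ \le\ \Big(1+\frac\delta4\Big)h+C .\end{aligned}$$

For regular $I$ we have $\mathbb E_ge^{\beta X}=e^\Lambda$. Markov's inequality bounds $\Pr_g(X\ge(1+\delta)(h+x))$ by $e^{\Lambda-(1+\delta/2)(h+x)}$, which gives the first case.

For general $I$, put $c_k=0$ off $I$. Then $X$ is a real quadratic form in $\sqrt Nw$ with eigenvalues $(c_k+c_{-k})/2$, $k\in\mathbb Z_N$. By the arithmetic–geometric mean inequality,
$$\mathbb E_ge^{\beta X/2}=\prod_k\Big(1-\beta\,\frac{c_k+c_{-k}}2\Big)^{-1/2}\le e^{\Lambda/2}.$$
Markov's inequality now gives the square root of the previous bound. ∎

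**Lemma 4.4.** *Fix $\delta\in(0,1)$. There are integers $L,h_0$ such that, for large $N$, integers $h_0\le h\le\log^2N$, all $x\in[\delta h,h/\delta]$ and all regular bands of length $Lh$,*
$$\Pr\nolimits_g\big(\|H_I\|\ge(1-\delta)(h+x)\big)\ge e^{-(1+\delta)x}.$$

*Proof.* Let $b=1+h/x\in[1+\delta,1+1/\delta]$ and $a=\sqrt{1-b(1-q)}$. Let $\theta_*$ be the midpoint of the arc of $I$. We test (5) with the unit vector
$$f(\zeta)=\frac{\sqrt{1-a^2}}{1-ae^{-i\theta_*}\zeta}.$$
As $q\to1$, uniformly in $b$ and in bounded $s$,
$$y_f\big(\theta_*+(1-q)s\big)\longrightarrow Y(s)=\frac b{s^2+(b+1)^2/4}.$$
The function $1-Y(s)=\dfrac{s^2+(b-1)^2/4}{s^2+(b+1)^2/4}$ is bounded away from zero. Using $\int_{\mathbb R}\log\frac{s^2+u^2}{s^2+v^2}\,ds=2\pi(u-v)$ for $u,v>0$, we find
$$-\frac1{2\pi}\int_{\mathbb R}\log(1-Y)\,ds=1,\qquad\frac1{2\pi}\int_{\mathbb R}\frac Y{1-Y}\,ds=\frac b{b-1}=1+\frac xh .$$

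In the variable $s$, the band is a grid of mesh $2\pi/h$ in $[-\pi L,\pi L]$. Let $\eta=\delta^2/4$ and $y_k=y_f(\theta_k)$. Choosing first $L$, and then $h_0$ and $N$, large enough, we obtain uniformly in $b$
$$\Lambda:=-\sum_{k\in I}\log(1-y_k)\ge h-\eta h,\qquad\Big|\sum_{k\in I}\frac{y_k}{1-y_k}-(h+x)\Big|\le\eta h .$$

Put $X=\sum_{k\in I}y_k\xi_k\le\|H_I\|$, and tilt the measure by the density $e^{X-\Lambda}$. The $\xi_k$ become independent exponentials with means $1/(1-y_k)$. Thus $X$ has tilted mean within $\eta h$ of $h+x$, and tilted variance at most $Ch$. For large $h_0$, the event $|X-(h+x)|\le2\eta h$ has tilted probability at least $1/2$. Its original probability is therefore at least
$$\tfrac12e^{\Lambda-(h+x)-2\eta h}\ge\tfrac12e^{-x-3\delta x/4}\ge e^{-(1+\delta)x}.$$
On this event $X\ge(1-\delta)(h+x)$. ∎

## 5 Random input coupling with a general law

### 5.1 Comparison with the Gaussian case

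Let $c=1/2-1/p>0$ and $r=N^{-c/2}$. Put $\varepsilon_i'=\varepsilon_i\mathbf 1\{|\varepsilon_i|\le N^{1/p}\}/\sigma_N$, where $\sigma_N\to1$ normalizes the variance to $1$. The moment assumption gives, for large $N$,
$$|\varepsilon_i'|\le2N^{1/p},\qquad\sqrt N\,|\mathbb E\varepsilon_i'|\le CN^{-c}.$$
It also gives $\varepsilon=\sigma_N\varepsilon'$ w.h.p., while $\|\varepsilon\|^2/N\to1$ in probability. Replacing $w$ by $\varepsilon'/\sqrt N$ thus multiplies all eigenvalues, w.h.p., by one factor $1+o_P(1)$ that does not depend on $\nu$. We make this replacement throughout this section.

We use the following theorem of Zaitsev [15, Theorem 1.1]. Let $U$ be a sum of independent centred vectors in $\mathbb R^d$, each of norm at most $b$. Let $U'$ be centred Gaussian with the same covariance. Then, for every Borel set $E$ and its $s$-neighbourhood $E^s$,
$$\Pr(U\in E)\le\Pr(U'\in E^s)+C_0d^{5/2}\exp\Big(-\frac s{C_0d^{5/2}b}\Big),\tag{6}$$
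where $C_0$ is absolute. The same holds with $U$ and $U'$ exchanged.

**Lemma 5.1.** *Let $A$ be a set of at most $\log^3N$ frequencies, and let $\Psi$ be a real $1$-Lipschitz function of $(z_k)_{k\in A}$. For large $N$, uniformly in $A,\Psi,s$:*

*(a) $\Pr_g(\Psi\ge s+r)-N^{-10}\le\Pr(\Psi\ge s)\le\Pr_g(\Psi\ge s-r)+N^{-10}$.*

*(b) If $\Psi$ is positively homogeneous of degree one and $s\ge1$, then*
$$\Pr(\Psi\ge s)=\big(1+O(N^{-c/3})\big)\Pr\nolimits_g(\Psi\ge s)+O(N^{-10}).$$

*Proof.* (a) Let $\Pi$ be the orthogonal projection onto the span of $\varphi_k$, $k\in A\cup(-A)$. It is a real matrix of rank $d\le2\log^3N$, with all diagonal entries equal to $d/N$. The variable $\Psi$ is a $1$-Lipschitz function of $\Pi\varepsilon'$.

The vectors $(\varepsilon_i'-\mathbb E\varepsilon_i')\Pi e_i$ have norm at most $4\sqrt d\,N^{-c}$. Their sum has identity covariance on the range of $\Pi$, and lies within $CN^{-c}\le r/2$ of $\Pi\varepsilon'$. Apply (6) with radius $r/2$.

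(b) Let $U'$ be standard Gaussian in $\mathbb R^d$. By homogeneity, changing the level from $s$ to $s\pm r$ amounts to replacing $U'$ by $\sigma U'$, with $\sigma=1+O(r)$. On the ball of radius $\log^2N$, the two densities have ratio $1+O(r\log^4N)$. Both laws give mass at most $N^{-10}$ to its complement. Now use (a). ∎

### 5.2 Sums of the leading eigenvalues

**Proposition 5.2.** *Let $J=o(N)$ and fix $K\ge1$. Uniformly over $n\le J$ and $0<h\le Kx_n$,*
$$S_n=(1+o_P(1))\,n(h+x_n).$$

*Proof.* Note that $x_n\ge x_J\to\infty$.

*Upper bound.* Fix $\delta\in(0,1)$ and $L\ge16$. For integers $1\le h\le\log^2N$ and $x_J\le x\le\log N+1$, let $Z$ count the bands of length $Lh$ with $\|H_I\|\ge(1+\delta)(h+x)$. Lemma 4.3 and Lemma 5.1(b), applied to $\|H_I\|^{1/2}$, give
$$\mathbb EZ\le CNe^{-x-\delta(h+x)/4}+Che^{-x/2}+CN^{-9}.$$
By Markov's inequality,
$$\Pr(Z>Ne^{-x})\le Ce^{-\delta(h+x)/4}+CN^{-1/2}\log^2N .$$
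These bounds sum to $o(1)$ over all pairs $(h,x)$. So w.h.p. $Z\le Ne^{-x}$ for every pair.

For $i\le J$, the choice $x=\lfloor x_i\rfloor+1$ gives $Z<i$. The $i$-th largest band norm is therefore at most $(1+\delta)(h+x_i+1)$. We have $\sum_{i\le n}x_i\le n(x_n+1)$, and Lemma 3.2(b) lets us round a noninteger $h$ upwards. Lemma 4.1(b) yields
$$S_n\le\frac{1+\delta}{1-3/\sqrt L}\;n(h+x_n+3).$$
Since $\delta$ and $L$ are arbitrary, the upper bound follows.

*Lower bound.* Fix $0<\delta\le1/(8K)$ and take $L$ from Lemma 4.4. Given $n$ and $h$, put $x=\lfloor(1-2\delta)x_n\rfloor\ge x_n/2$. We choose a band length $M$ and a level $s$.

- If $\lfloor h\rfloor\ge\delta x$, we work at the parameter $\lfloor h\rfloor$, which can only decrease $S_n$. Take $M=L\lfloor h\rfloor$ and $s=(1-\delta)(\lfloor h\rfloor+x)$. Lemma 4.4 applies, since $\delta h\le x$.
- Otherwise take $M=1$ and $s=x$. The band norms are then the $\xi_k$, whatever the value of $h$.

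In both cases, for large $N$, we have $s\ge(1-4\delta)(h+x_n)$ and $M\le LKx_n$. Moreover, each regular band satisfies
$$\Pr\nolimits_g(\|H_I\|\ge s)\ge e^{-(1+\delta)x}\ge e^{-(1-\delta)x_n}.$$

Place $\lfloor N/(3M)\rfloor$ consecutive disjoint bands of length $M$ in $[1,N/3]$. Let $Z$ count those of norm at least $s$, and put $\mu=\mathbb E_gZ$. Then
$$\mu\ge\frac{n\,e^{\delta x_n}}{4M}\ge n\,e^{\delta x_n/2}\ge\max(2n,N^{\delta/2}).$$
These bands are independent in the Gaussian model. Apply Lemma 5.1(b) to $\|H_I\|^{1/2}$ and to $\min(\|H_I\|,\|H_{I'}\|)^{1/2}$. We obtain
$$\mathbb EZ=(1+O(N^{-c/3}))\mu,\qquad\mathbb EZ^2\le(1+O(N^{-c/3}))(\mu+\mu^2).$$
Chebyshev's inequality gives $\Pr(Z<\mu/2)=O(N^{-\delta/2}+N^{-c/3})$.

This event depends on $(n,h)$ only through $(x,\lfloor h\rfloor)$, which takes $O(\log^2N)$ values. Hence w.h.p. $Z\ge n$ for all $n$ and $h$ at once. By Lemma 4.1(a), $S_n\ge(1-4\delta)n(h+x_n)$. ∎

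### 5.3 A determinant bound

Away from the edge of stability, the lower bound on the weights will come from $\det T_n$. Some care is needed because, for discrete laws, a coefficient $\xi_k$ can vanish.

**Proposition 5.3.** *If $n=o(N)$, then $(\det T_n)^{1/n}\ge1-o_P(1)$.*

*Proof.* Let $t_i$ be the eigenvalues of $T_n$, with orthonormal eigenvectors $v_i$. Put $p_i(k)=N^{-1/2}\sum_{t<n}v_{i,t}e^{it\theta_k}$. Then
$$t_i=\sum_k\xi_k|p_i(k)|^2,\qquad\sum_k|p_i(k)|^2=1,\qquad\sum_i|p_i(k)|^2=\frac nN.\tag{7}$$

*Most eigenvalues are close to one.* The common diagonal entry of $T_n$ tends to $1$ in probability. For $0<d<N/2$ we have $\mathbb E(\sum_i\varepsilon_i\varepsilon_{i+d})^2=N$, with indices modulo $N$. Since $\varepsilon=\sigma_N\varepsilon'$ w.h.p.,
$$\sum_i(t_i-1)^2=o_P(n)+O_P(n^2/N)=o_P(n).$$
Thus the number $m$ of eigenvalues below $1/2$ is $o_P(n)$. The remaining eigenvalues contribute at least $-2\sum_i|t_i-1|=-o_P(n)$ to $\log\det T_n$.

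*No eigenvalue is very small.* Fix an integer $L>8/c$. In the Gaussian model $\Pr_g(|z_k|\le s)\le s$, and a band of length $L$ contains at least $L/2$ independent coefficients. By Lemma 5.1(a),
$$\Pr\Big(\max_{k\in I}|z_k|\le r\Big)\le(2r)^{L/2}+N^{-10}=O(N^{-2}).$$
So w.h.p. every band of length $L$ contains a *good* frequency, meaning one with $\xi_k>r^2$.

Parseval's identity gives $\sum_k|p_i(k+1)-p_i(k)|^2\le(2\pi n/N)^2$. Compare each $p_i(k)$ with its value at a good frequency among $k,\dots,k+L-1$. Squaring and summing over $k$ gives
$$1\le2L\sum_{k\text{ good}}|p_i(k)|^2+2L^2(2\pi n/N)^2 .$$
By (7), w.h.p. $t_i\ge r^2/(4L)$ for all $i$. Equivalently, $t_i\ge(t_i+r^2)/(4L+1)$.

*The small eigenvalues contribute little.* Let $Y_k=\max(0,-\log(\xi_k+r^2))$. Lemma 5.1(a) gives $\Pr(|z_k|\le s)\le3s$ for $s\ge r$. Since $Y_k\le-\log r^2$, it follows that $\Pr(Y_k>u)\le3e^{-u/2}$ for all $u>0$. Thus $\sum_kY_k^2=O_P(N)$.

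By (7) and concavity of the logarithm,
$$\log t_i\ge-\log(4L+1)-\sum_k|p_i(k)|^2Y_k .$$
Sum this over the $m$ small eigenvalues. The resulting coefficients of the $Y_k$ are at most $n/N$ and add up to $m$. By Cauchy–Schwarz,
$$\sum_{t_i<1/2}\log t_i\ge-m\log(4L+1)-\Big(\frac{mn}N\sum_kY_k^2\Big)^{1/2}=-o_P(n).\qquad∎$$

## 6 Motif weights for all spectral radii

**Theorem 6.1.** *Consider the cycle reservoir $W=\nu P$ with a random input coupling, and let $J=o(N)$. Then*
$$\sup_{0<\nu\le1}\ \sup_{\tau\in\{N,2N,\dots\}}\ \max_{j\le J}\left|\frac{\omega_j^2}{\nu^{2(j-1)}\big(1-\nu^2+N^{-1}\log(N/j)\big)\sum_{t<\tau}\nu^{2t}}-1\right|\longrightarrow0$$
*in probability. The conclusion is false for $J=\lfloor\eta N\rfloor$, for every fixed $\eta\in(0,1)$.*

*Proof.* The case $\nu=1$ follows from the others by continuity. By (2), we must show that
$$a_j=(1+o_P(1))(1+x_j/h)$$
uniformly in $j\le J$ and $0<h<N$. Fix $K\ge1$. All error terms below are uniform in $j$ and $h$.

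Suppose first that $h\le Kx_j$. Then $q^j\ge1-Kjx_j/N=1-o(1)$. The eigenvalues are ordered, so
$$\frac{S_{2j}-S_j}j\le h\lambda_j\le\frac{S_j}j .$$
Apply Proposition 5.2 with $2J$ and $2K$. As $x_{2j}=x_j-\log2$, both bounds equal $(1+o_P(1))(h+x_j)$. This proves the claim in this range.

Now let $h>Kx_j$. At the parameter value $h'=Kx_j$, with the corresponding $q'$, the arithmetic–geometric mean inequality gives
$$\bar a_j(h')\le(q')^{-j}\,\frac{S_j(h')}{jh'}=1+\frac1K+o_P(1).$$
By Lemma 3.2(a), the same bound holds for $\bar a_j(h)$. That lemma and Proposition 5.3 also give
$$\bar a_{2j}\ge\bar a_{2J}\ge(\det T_{2J})^{1/(2J)}\ge1-o_P(1).$$
Since the $a_i$ are nonincreasing,
$$\frac{\bar a_{2j}^{\,2}}{\bar a_j}=(a_{j+1}\cdots a_{2j})^{1/j}\le a_j\le\bar a_j .$$
Thus $a_j$ lies between $(1+1/K)^{-1}$ and $1+1/K$, up to $o_P(1)$. The target $1+x_j/h$ lies between $1$ and $1+1/K$. As $K$ is arbitrary, the convergence follows.

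For the last assertion, fix $h$ so large that $(1-e^{-\eta h})(1+h^{-1}\log(1/\eta))>1$. If the formula held for all $j\le\eta N$, then $(1-q)\sum_{j\le\eta N}\lambda_j$ would exceed $1$ w.h.p. This contradicts $(1-q)\operatorname{tr}G=\|w\|^2=1$. ∎

The theorem separates two effects. The term $1-\nu^2$ produces the geometric weights of an ideal delay line. The term $N^{-1}\log(N/j)$ comes from rare bands in which the input coupling has excess energy. For the top weight, the two terms are equal when $1-\nu^2=\log N/N$.

## 7 Kernel richness and memory depth

### 7.1 The phase transition

As in the experiments of [13], we retain a motif when its weight is at least a fixed fraction $\gamma\in(0,1)$ of the largest. We measure richness by the number of retained motifs,
$$R(\nu)=\#\{j:\ \omega_j\ge\gamma\,\omega_1\}.$$
For a cycle with $\tau=\ell N$, this number does not depend on $\ell$. By Lemma 3.1, every reservoir with $\|W\|\le\nu$ and $w\neq0$ satisfies
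$$R\le\min\Big(N,\ 1+\Big\lfloor\frac{\log\gamma}{\log\nu}\Big\rfloor\Big),\tag{8}$$
where the quotient is read as $\infty$ at $\nu=1$. Define
$$\alpha(\nu)=\frac{N(1-\nu^2)}{\log N},\qquad\alpha_c=\frac{\gamma^2}{1-\gamma^2},\qquad\rho(\alpha)=\begin{cases}\dfrac1\alpha\log\dfrac\alpha{\gamma^2(1+\alpha)},&\alpha>\alpha_c,\\0,&\alpha\le\alpha_c.\end{cases}$$

**Theorem 7.1.** *For a cycle reservoir with a random input coupling, the following limits hold in probability.*

*(a) We have*
$$\sup_{0<\nu\le1}\Big|\frac{\log N}NR(\nu)-\rho(\alpha(\nu))\Big|\to0 .$$
*Every maximizer $\nu_*$ of $R$ satisfies $\alpha(\nu_*)\to\alpha_*$, the unique positive root of $\log\frac\alpha{\gamma^2(1+\alpha)}=\frac1{1+\alpha}$.*

*(b) If $\alpha(\nu_N)\to\alpha\in[0,\alpha_c]$, then $\log R(\nu_N)/\log N\to(1-\gamma^2)(1+\alpha)$.*

*(c) If $\nu_N\to1$ and $\alpha(\nu_N)\to\infty$, then the ratio of $R(\nu_N)$ to the bound (8) tends to $1$.*

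*Proof.* Theorem 6.1 gives, uniformly in $\nu$ and $j\le N/\sqrt{\log N}$,
$$\frac{\omega_j^2}{\omega_1^2}=(1+o_P(1))\;\nu^{2(j-1)}\,\frac{\alpha(\nu)+x_j/\log N}{\alpha(\nu)+1}.\tag{9}$$
The weights are ordered, so it suffices to locate where (9) crosses $\gamma^2$.

(a) Let $\alpha(\nu_N)\to\alpha<\infty$ and $j\sim sN/\log N$, with $s>0$ fixed. Then (9) tends to $e^{-\alpha s}\alpha/(1+\alpha)$. This exceeds $\gamma^2$ for $s<\rho(\alpha)$ and is below $\gamma^2$ for $s>\rho(\alpha)$. If instead $\alpha(\nu_N)\to\infty$, then (8) gives $R=o(N/\log N)$.

The error in (9) is uniform in $\nu$, and $\rho$ is continuous on $[0,\infty]$ with $\rho(\infty)=0$. Passing to subsequences therefore gives uniform convergence.

On $(\alpha_c,\infty)$, the derivative $\rho'$ has the sign of $\frac1{1+\alpha}-\log\frac\alpha{\gamma^2(1+\alpha)}$. This expression decreases strictly from a positive to a negative value. So $\alpha_*$ is the unique maximizer of $\rho$, and the maximizers converge.

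(b) For $j\sim N^s$ with $0<s<1$, the limit of (9) is $1-s/(1+\alpha)$. It crosses $\gamma^2$ at $s=(1-\gamma^2)(1+\alpha)$. For $\alpha=\alpha_c$, use also $R\le N$.

(c) For $j\sim s\log\gamma/\log\nu_N=o(N/\log N)$, the limit of (9) is $\gamma^{2s}$. It crosses $\gamma^2$ at $s=1$. ∎

As $\nu$ approaches $1$, the random cycle is at first asymptotically as rich as any linear reservoir of the same norm. Its richness peaks at $1-\nu^2\sim\alpha_*\log N/N$. Once $\alpha(\nu)$ drops below $\alpha_c$, it loses a power of $N$.

### 7.2 Memory depth of the motifs

The uniformity in Theorem 6.1 also gives information on the motifs themselves. Take $\nu<1$ and $\tau=\infty$. Let $d_j=\sum_{t\ge0}t\,m_{j,t}^2$ be the mean lag of the $j$-th motif.

**Theorem 7.2.** *For a random input coupling and $J=o(N)$, uniformly in $0<\nu<1$ and $n\le J$,*
$$\frac1n\sum_{j\le n}d_j=\frac{n-1}2+\frac1{1-\nu^2}\left(\frac{\log(N/n)}{N(1-\nu^2)+\log(N/n)}+o_P(1)\right).$$

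*Proof.* By Theorem 6.1, w.h.p. $\lambda_1,\dots,\lambda_J$ are positive. By Lemma 3.1 they are then simple. If $v_j$ is a real unit eigenvector of $G$ for $\lambda_j$, then $m_{j,t}=\pm\lambda_j^{-1/2}\nu^t\langle P^tw,v_j\rangle$. With $u=\log q$, first-order perturbation theory gives
$$\frac{d\lambda_j}{du}=v_j^\top\frac{dG}{du}v_j=\lambda_jd_j .$$
The function $\psi(u)=\log\bar a_n$ therefore satisfies
$$\psi'(u)=\frac1n\sum_{j\le n}d_j-\frac{n-1}2 .$$
It is convex, by Lemma 3.2(a).

Fix $0<\delta\le1/4$. By Theorem 6.1, w.h.p. $|\psi-\psi_0|\le\delta$ on $(-\infty,0)$ for all $n\le J$, where
$$\psi_0(u)=\log(1-e^u+x_n/N)-\log(1-e^u).$$
The interval $|u-\log q|\le(1-q)/2$ lies in $(-\infty,0)$, and on it $|\psi_0''|\le8/(1-q)^2$. By convexity, $\psi'(\log q)$ lies between the left and right difference quotients with step $\sqrt\delta\,(1-q)$. Hence
$$(1-q)\,|\psi'(\log q)-\psi_0'(\log q)|\le6\sqrt\delta .$$
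Finally, $(1-q)\psi_0'(\log q)=qx_n/(h+x_n)$, which differs from $x_n/(h+x_n)$ by at most $x_n/N$. ∎

In particular, $(1-\nu^2)d_1=1/(1+\alpha(\nu))+o_P(1)$. The dominant motif thus acquires a memory comparable to the relaxation time $1/(1-\nu^2)$ on the same scale at which richness peaks and collapses.

## 8 Illustrative examples

Suppose we retain the motifs with at least half the top squared weight, so that $\gamma^2=1/2$. Then $\alpha_c=1$ and $\alpha_*\approx2.18$. With random signs, the largest attainable richness is asymptotically about $0.145\,N/\log N$. At $1-\nu^2=\log N/(2N)$ only $N^{3/4+o_P(1)}$ motifs remain, and at $\nu=1$ only $N^{1/2+o_P(1)}$.

Other aperiodic patterns can behave quite differently. The following one is due to Paley [10].

**Proposition 8.1.** *Let $N\equiv3\pmod4$ be prime, and let $\chi$ be the Legendre symbol modulo $N$. Put $w_i=\chi(i)/\sqrt N$ for $1\le i<N$ and $w_N=1/\sqrt N$. For all $\nu\in(0,1]$ and $\gamma\in(0,1)$, the richness of this cycle reservoir is within one of the bound (8).*

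*Proof.* For $d\not\equiv0$ we have $\sum_i\chi(i)\chi(i+d)=-1$ and $\chi(d)+\chi(-d)=0$. Thus $\langle w,P^dw\rangle=-1/N$. At $\tau=N$, the tensor $Q$ is therefore $(1+1/N)\operatorname{diag}(\nu^{2t})$ minus a positive semidefinite matrix of rank one. Interlacing gives $\omega_j\ge\nu^j\omega_1$ for $j<N$. Hence $R\ge\min(N-1,\lfloor\log\gamma/\log\nu\rfloor)$. ∎

## 9 Discussion and Conclusion

The block structure found in [13] reduces the kernel of a cycle reservoir to one period. For random input couplings we have evaluated the leading part of the remaining spectrum, with the following conclusions.

1. Formula (1) joins the regime of fixed $\nu<1$ to the Fourier regime $\nu=1$. It is the same for every input law with more than two moments.
2. The number of significant motifs peaks strictly inside the stable region and then collapses. The peak, the critical point and the exponent beyond it are explicit.
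3. Aperiodicity alone does not determine richness near the edge. Random signs lose a power of $N$ there, while Paley signs stay within one motif of the optimum.

The results have definite limits. The experiments of [4, 13] measure the area covered by the Fourier coefficients of the retained motifs, whereas we count those motifs. Our theorems are also asymptotic, so they do not predict the particular curves obtained there with $N\approx100$ and $\gamma=10^{-2}$. Sign patterns taken from the digits of $\pi$ or $e$ are not covered. The weights of index proportional to $N$ remain undetermined, and Theorem 6.1 shows that they require a different formula.
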